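# Sharp Sample Complexity of Bivariate Causal Discovery for Linear Mixed Data

Claude

*Autonomous unpublished manuscript*

## Abstract

The Linear Mixed causal model (LiM) identifies the direction between a binary and a continuous variable under a condition on the tails of the noise. We determine how many samples this direction costs. We treat one continuous variable and one variable with $T$ categories, using the multinomial logit mechanism when $T>2$. Suppose that parameters and second moments are bounded, and that the continuous error densities have $s\ge1$ derivatives bounded in $L^2$. Suppose also that the additive noise density is at $L^2$ distance at least $\delta$ from every multiple of a Gaussian density. For small $\delta$, the minimax sample size is $\delta^{-2}(\eta(Q)^{-2}+\sqrt Q)$ with $Q=\delta^{-1/s}$, up to constant factors in front and in $Q$. Here $\eta(Q)$ measures how well the ratios of the category effects are approximated by fractions with a common denominator at most $Q$. For a binary variable, no finite sample size suffices, even under the tail condition. For $T\ge3$ and almost all effects, the tail condition is unnecessary, and the exponent of $1/\delta$ is $2+\frac1s\max\{\frac{2}{T-2},\frac12\}$. It stops improving at six categories. The upper bound is attained by a method that does not know the effects.

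**Keywords:** causal discovery, mixed data, minimax lower bounds, Diophantine approximation

## 1. Introduction

Conditional independences cannot orient an edge between two variables, but restrictions on the mechanisms can. For continuous variables, linearity and non-Gaussian noise are enough (Shimizu et al., 2006). For a binary and a continuous variable, the corresponding linear models are a location shift in one direction and a logistic regression in the other. With Gaussian noise, the first is a special case of the second, as is familiar from discriminant analysis (Efron, 1975).

Wei et al. (2018) separated the two directions for Laplace noise. Zeng et al. (2022) extended this, in their LiM model, to every noise density $f$ for which $f(x)/f(x-b)$ has a finite non-zero limit in the tails. They handled categorical variables by binary coding and left their direct treatment open.

Later work has widened the models. Yao et al. (2025) study general additive noise models for mixed types. Maeda et al. (2026) allow several categories and general monotone threshold mechanisms. They derive a functional equation that must hold when a threshold model produces location shifts, and they exclude it by a genericity assumption. Mishra and Mitra (2026) orient edges between an exponential-family variable and an ordered-logit variable with at least three levels. These are statements about the population distribution. To our knowledge, no minimax sample size is known for the LiM orientation problem.

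Two questions therefore remain. Does the tail condition give any guarantee at a finite sample size, once the noise is smooth and clearly non-Gaussian? And when is non-Gaussianity alone enough? Both answers depend on the arithmetic of the effects $b_0=0,b_1,\dots,b_{T-1}$ of the categories. Category $k$ shifts a ripple of frequency $2\pi q/b_1$ in the noise density by $qb_k/b_1$ periods. If all these numbers are close to integers, the ripple sits in nearly the same place in every category. The reverse model can then explain it as a feature of the distribution of the continuous cause.

Our contributions, under the boundedness and smoothness assumptions of Section 2, are the following.

(i) We prove a lower bound on the sample size for every effect vector (Theorem 5). It holds even if the effects are known and the tail condition is imposed. It is infinite for a binary variable, so the guarantee of Zeng et al. (2022) for mixed pairs cannot be made uniform over these classes.

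(ii) We give a method that matches the bound for every effect vector, up to constant factors in the sample size and in $\delta$ (Theorem 7). It uses neither the tail condition nor knowledge of the effects. The resulting exponents are listed in Corollary 10.

Several tools come from elsewhere. Diophantine approximation is known to govern the rates of boxcar deconvolution (Johnstone and Raimondo, 2004), which is the closest precedent that we know of. Minimax detection in inverse problems with a known operator is studied by Laurent et al. (2012) and Ingster et al. (2012). In our problem both hypotheses contain an unknown density, and the operator must be estimated. One part of our lower bound is the construction of Ingster (1987), and the modification of the tails follows Bahadur and Savage (1956). Learning a test function on one subsample and correlating it with residuals on another is also a known device; see Janková et al. (2020).

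## 2. Preliminary and Model Definition

We observe independent copies of $(x,y)$, where $x$ is continuous and $y\in\{0,\dots,T-1\}$ with $T\ge2$. The two competing models are as follows.

**A1** ($y\to x$). We have $P(y=k)=w_k>0$ and
$$x=b_y+e,$$
where the error $e$ is independent of $y$ and has density $f$. The intercept is absorbed into $e$, and the categories are labelled so that $b_0=0<b_1$.

**A2** ($x\to y$). The variable $x$ has density $g$, and
$$P(y=k\mid x)\propto\exp(\alpha_k+\beta_kx),\qquad \alpha_0=\beta_0=0 .$$

For $T=2$ and non-Gaussian $f,g$, these are the two orientations of a mixed pair in the LiM. For $T>2$, A2 is the multinomial logit model, in which the choice between any two categories is logistic. We call $f$ and $g$ the continuous error densities. The tail condition on such a density $h$ reads as follows.

**Condition 1** (Zeng et al., 2022). *For each shift $b$, the ratio $h(x)/h(x-b)$ tends to a finite non-zero constant as $x\to\pm\infty$.*

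We write $\|\cdot\|$ for the $L^2(\mathbb R)$ norm, also for vector-valued functions. We put $\langle u,v\rangle=\int u\cdot v$ and $\|h\|_{H^s}^2=\sum_{j\le s}\|h^{(j)}\|^2$. The norm dual to $H^1$ is denoted by $\|\cdot\|_{-1}$.

**A3** (bounds). Fix an integer $s\ge1$ and numbers $B\ge T$ and $L\ge L_0(T,s,B)$. We require
$$w_k\ge 1/B,\qquad b_1\ge1/B,\qquad |b_k|\le B,\qquad |\alpha_k|,|\beta_k|\le L .$$
We also require $f,g\in\mathcal F$, the set of densities $h$ with $\|h\|_{H^s}\le L$ and $\int x^2h\le L$.

The constant $L_0$ only has to be large enough to admit the examples in Theorem 5. Every density in $\mathcal F$ is bounded by $L$. Unless stated otherwise, $c$ and $C$ are positive constants that depend only on $T,s,B,L$ and may change from line to line.

**Definition 1 (Non-Gaussianity).** *A bell curve is a function $A\exp(-\lambda x^2/2+\mu x)$ with $A,\lambda>0$. We write $\nu(h)$ for the $L^2$ distance from $h$ to the set of bell curves.*

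If bell curves converge in $L^2$ to a non-zero limit, their centres and log-widths stay bounded, since otherwise a subsequence would converge weakly to zero. Hence the limit is a bell curve and the parameters converge. In particular, a density $h\in L^2$ has $\nu(h)=0$ exactly when it is Gaussian.

**Definition 2 (Sample complexity).** *Fix $b$ and $w$ as in A3. Let $\mathcal D$ be the set of models A1 with these parameters, $f\in\mathcal F$ and $\nu(f)\ge\delta$. Let $\mathcal C$ be the set of all models A2 that satisfy A3. Then $n^*(\delta)$ is the least $n$ for which some rule, possibly randomized, returns the correct direction from $n$ observations with probability at least $3/4$ under every model in $\mathcal D$ and in $\mathcal C$. If there is no such $n$, then $n^*(\delta)=\infty$.*

Let $\|t\|_{\mathbb Z}$ be the distance from $t$ to the nearest integer. For integers $q\ge1$ and real $Q\ge1$, define
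$$\eta_q=\max_{1\le k<T}\Big\|\frac{qb_k}{b_1}\Big\|_{\mathbb Z},\qquad \eta(Q)=\min_{1\le q\le Q}\eta_q,\qquad N(\delta,Q)=\frac{\eta(Q)^{-2}+\sqrt Q}{\delta^2},\tag{1}$$
with $1/0=\infty$. For $T=2$, every $\eta_q$ is zero.

## 3. Limits to the Identifiability of the LiM

### 3.1. Bivariate cases

We first record the population picture. It amounts to solving the logistic case of the equation in Maeda et al. (2026, Lemma 1). The use of two incommensurable periods is classical in characterization problems (Marsaglia and Tubilla, 1975).

**Proposition 3.** *A model A1, with any density $f$, has the same distribution as some model A2 if and only if $f=GV$ almost everywhere, where $G$ is a bell curve and $V$ is invariant under every shift $b_k$. Consequently, the direction is identifiable for every non-Gaussian $f$ if and only if some ratio $b_k/b_1$ is irrational.*

**Proof** Equality of the distributions gives $f(x-b_k)=e^{a_k+\beta_kx}f(x)$ almost everywhere, for some constants $a_k$. Choose real $\lambda,\mu$ such that $G(x)=\exp(-\lambda x^2/2+\mu x)$ solves this equation for $k=1$. Then $V=f/G$ has period $b_1$, and
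$$1=\int f=\int_0^{b_1}V(x)\sum_{j\in\mathbb Z}G(x+jb_1)\,dx .$$
The series diverges if $\lambda\le0$, so $\lambda>0$. Each remaining equation has the form $V(x-b_k)=e^{\kappa+\varepsilon x}V(x)$. Periodicity forces $\varepsilon=0$, and integration over a period then gives $\kappa=0$.

Conversely, if $f=GV$, the joint density is $w_kG(x-b_k)V(x)$, which has the form A2.

If some ratio is irrational, $V$ is almost everywhere constant, because irrational rotations are ergodic. Otherwise the $b_k$ are integer multiples of one positive number. Any smooth, positive, non-constant $V$ with that period then gives a non-Gaussian example. ∎

Condition 1 excludes the examples with bounded positive $V$ through their Gaussian tails. We next show that this does not help at a finite sample size. Let $\phi$ be the standard normal density, and let $\mathcal T=\operatorname{span}\{\phi,x\phi,x^2\phi\}$.

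**Lemma 4.** *If $\|h\|\le c$, then $\nu(\phi+h)\ge\operatorname{dist}(h,\mathcal T)-C\|h\|^2$.*

**Proof** A bell curve farther than $2\|h\|$ from $\phi$ is farther than $\|h\|\ge\operatorname{dist}(h,\mathcal T)$ from $\phi+h$. Write any other bell curve as $\phi\exp(t_0+t_1x+t_2x^2)$. By the remark after Definition 1, $t$ is close to zero. Near zero this parametrization is smooth as a map into $L^2$, and its derivative at zero is injective with image $\mathcal T$. Thus $|t|\le C\|h\|$, and the curve is within $C\|h\|^2$ of $\phi+\mathcal T$. ∎

**Theorem 5.** *Under A1–A3, there are $c,\delta_0>0$, depending only on $T,s,B,L$, such that for all $b,w$ and all $0<\delta\le\delta_0$,*
$$n^*(\delta)\ge c\,N(\delta,c\delta^{-1/s}).$$
*The bound remains true if both $\mathcal D$ and $\mathcal C$ are restricted to models whose continuous error density is positive, satisfies Condition 1 and has $\nu\ge\delta$.*

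**Proof** Put $a=A\delta$ for a large constant $A$, and let $J=\lfloor a^{-1/s}\rfloor$. By the choice of $\delta_0$, we may assume that $a$ is small and $J$ is large. The proof has three parts: i) the term $\eta^{-2}$; ii) the term $\sqrt Q$; iii) the restrictions.

i) Choose $q\le J$ with $\eta_q=\eta(J)$. Put $\xi=2\pi q/b_1$ and $H(x)=1+a\cos\xi x$. Consider the joint densities
$$p_k(x)=\frac{w_k\,\phi(x-b_k)H(x-b_k)}{Z},\qquad p_k'(x)=\frac{w_k\,\phi(x-b_k)H(x)}{Z'},\tag{2}$$
where $Z,Z'\in[1-a,1+a]$ are normalizing constants. The first is a model A1 with $f=\phi H/Z$. The second is a model A2 with
$$g=\frac{g_0H}{Z'},\qquad g_0=\sum_kw_k\phi(\cdot-b_k),\qquad P(y=k\mid x)\propto w_ke^{b_kx-b_k^2/2}.\tag{3}$$
Since $a\xi^s\le(2\pi B)^s$, both satisfy A3 when $L_0$ is large.

The distance from $\phi\cos\xi x$ to $\mathcal T$ is positive and continuous in $\xi>0$. By the Riemann–Lebesgue lemma, it has a positive limit as $\xi\to\infty$. It is therefore at least $c$ for all $\xi\ge2\pi/B$. Lemma 4 gives $\nu(f)\ge ca\ge2\delta$ when $A$ is large.

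For every $k$, we have $|H(x-b_k)-H(x)|\le2\pi a\eta_q$. Hence $|Z-Z'|\le2\pi a\eta_q$ and $|p_k/p_k'-1|\le Ca\eta_q$. The $\chi^2$ divergence between the two $n$-sample distributions is thus at most $(1+Ca^2\eta_q^2)^n-1$. Their total variation distance is at most $1/4$ whenever $na^2\eta_q^2\le c$.

ii) The joint density $w_k\phi(x-b_k)$ belongs to $\mathcal C$, by (3) with $H=1$. We compare it with a mixture over $\mathcal D$. Fix a smooth $\vartheta$ supported in $(0,1)$ with $\int\vartheta=0$ and $\|\vartheta\|=1$. For $\sigma\in\{\pm1\}^J$, let
$$f_\sigma=\phi+h_\sigma,\qquad h_\sigma(x)=a\sum_{j=1}^J\sigma_j\vartheta(Jx-j+1).$$
These are positive densities, and they lie in $\mathcal F$ because $aJ^s\le1$. We have $\|h_\sigma\|=a$. Since each bump integrates to zero, $|\langle h_\sigma,x^l\phi\rangle|\le Ca/J$ for $l\le2$. Lemma 4 gives $\nu(f_\sigma)\ge a/3\ge2\delta$.

Under all these models, $y$ has law $w$ and is independent of $x-b_y$. Put $t_j=a^2\int\vartheta(Jx-j+1)^2/\phi(x)\,dx\le Ca^2/J$. For $n$ observations, the $\chi^2$ divergence of the uniform mixture from the Gaussian model satisfies
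$$1+\chi^2=\mathbb E_{\sigma,\sigma'}\Big(1+\sum_j\sigma_j\sigma_j't_j\Big)^n\le\prod_j\cosh(nt_j)\le\exp(Cn^2a^4/J).$$
The total variation distance is at most $1/4$ whenever $na^2\le c\sqrt J$.

iii) The density $g_0$ is not Gaussian, because $\log g_0+x^2/2$ is non-affine and has a bounded derivative. By compactness of the set of pairs $(b,w)$, we get $\nu(g_0)\ge c$. Each density $g$ used above is within $Ca$ of $g_0$, so $\nu(g)\ge2\delta$.

Fix a finite $n$ in the range of i) or ii). Replace each continuous error density $h$ by
$$(1-\tau)h(x)+\frac{2\tau}{\pi(1+x^2)^2},$$
and keep the logit mechanism unchanged. The new density lies in $\mathcal F$ by convexity. Since $h$ has Gaussian tails, the new density satisfies Condition 1 with limit $1$ for every shift. For small $\tau>0$ it has $\nu\ge\delta$, and the total variation distance is at most $1/4+2n\tau<1/2$.

The two error probabilities of any rule then sum to more than $1/2$, so the rule fails on some model. Therefore $n^*(\delta)\ge ca^{-2}\max\{\eta(J)^{-2},\sqrt J\}$, which proves the theorem. ∎

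For $T=2$, every model in the restricted classes has an identifiable direction by Zeng et al. (2022), and yet $n^*(\delta)=\infty$. Failures of uniform consistency are well known near unfaithful distributions (Robins et al., 2003). Here the failure occurs with a fixed effect size, fixed smoothness and non-Gaussianity bounded away from zero.

### 3.2. From bivariate to multivariate cases

The lower bound passes to larger graphs. Its arithmetic dependence also appears in the original LiM, where all discrete variables are binary.

**Corollary 6.** *Under A3, the lower bound of Theorem 5 holds for each of the following problems.*

*(a) A DAG has a discrete root $y$ that is the only parent of a continuous variable $x$. One must distinguish it from the DAG with this edge reversed. The pair $(x,y)$ ranges over $\mathcal D$ and $\mathcal C$, and all other mechanisms are fixed.*

*(b) The variables $y_1,y_2$ are binary and $x$ is continuous. In the first model, $y_1\to y_2$ with $P(y_1,y_2)\propto e^{b_1b_2y_1y_2}$, and $x=b_1y_1+b_2y_2+e$ with $\nu(f)\ge\delta$. In the second, $y_1\leftarrow x\to y_2$ with logistic mechanisms. Here A3 refers to the four-category variable $(y_1,y_2)$, and $\eta_q=\|qb_2/b_1\|_{\mathbb Z}$.*

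**Proof** In (a), the other variables can be simulated from $(x,y)$ in the same way under both graphs, so they add no information.

In (b), the effects are $(0,b_1,b_2,b_1+b_2)$, which gives the stated $\eta_q$. Every model A2 in the proof of Theorem 5 has the conditional distribution (3). Since $y_j^2=y_j$, this is proportional to $\prod_{j=1}^2\exp\{y_j(b_jx-b_j^2/2)\}$. These models therefore have the form $y_1\leftarrow x\to y_2$. ∎

## 4. An Optimal Orientation Method

Our method has three phases. It fits logistic regressions, learns three test functions, and checks whether the regression residuals correlate with any of them. The first two test functions detect a smooth misfit and a large misfit. The third detects the ripples in (2). It estimates the ripples from category $0$ and then looks for the particular misfit that they would cause.

**Theorem 7.** *Under A1–A3, there are constants $C_0,C_1,C_2$, depending only on $T,s,B,L$, with the following property. Let $0<\delta\le1$ and $n\ge C_2N(\delta,C_1\delta^{-1/s})$. Given $3n$ observations, Algorithm 1 returns the correct direction with probability at least $3/4$ under every model in $\mathcal D$ and in $\mathcal C$. The algorithm is not given $b$ or $w$.*

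**Notation for this section.** True parameters carry a star. Unstarred $b,w,\alpha,\beta$ are the estimates from Phase I, and $\eta_q$ and $\eta=\eta(Q)$ are computed from the estimated $b$. The index $k$ runs over $1,\dots,T-1$.

From the estimates, define the residual vector $\rho=(\rho_k)$ by
$$\Lambda_k(x)=\frac1{1+e^{-\alpha_k-\beta_kx}},\qquad \rho_k(x,y)=(1-\Lambda_k(x))\mathbf 1\{y=k\}-\Lambda_k(x)\mathbf 1\{y=0\}.$$
Put $a_k=\alpha_k+\log(w_0/w_k)$, $\lambda=\beta_1/b_1$ and $\mu=-a_1/b_1-\lambda b_1/2$. Let
$$G(x)=e^{-\lambda x^2/2+\mu x},\qquad M_k(x)=\frac1{w_k(1-\Lambda_k(x))G(x-b_k)},\qquad W_q(x)=e^{-2\pi iqx/b_1}.$$
Then $G(x-b_1)=e^{a_1+\beta_1x}G(x)$. At this point $\lambda$ may have either sign.

Let $R=\max\{\sqrt{2L},2B\}$. Fix a smooth, compactly supported $\chi_0\ge0$ that is positive on $[-R,R]$, and set
$$\chi(x)=\frac{\chi_0(x)}{\sum_{j\in\mathbb Z}\chi_0(x+jb_1)},\qquad \zeta_k(x)=\sum_{j\ge1}\big[\chi(x+b_k-jb_1)-\chi(x-jb_1)\big].$$
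Since $\sum_{j\in\mathbb Z}\chi(x+jb_1)=1$, the function $\zeta_k$ has compact support. It satisfies
$$\zeta_k(x+b_1)-\zeta_k(x)=\chi(x+b_k)-\chi(x).\tag{4}$$

For each $q\le Q$, choose $k=k(q)$ attaining the maximum in $\eta_q$, and put $\gamma_q=W_q(b_k)-1$. Then $|\gamma_q|\ge4\eta_q$, and $k\ne1$ when $\eta_q>0$. Let $\Psi_q:\mathbb R\to\mathbb C^{T-1}$ have
$$\text{coordinate }k:\ \ \frac{\chi M_kW_q}{\gamma_q},\qquad\quad \text{coordinate }1:\ \ -\frac{W_q(b_k)\,\zeta_kM_1W_q}{\gamma_q},$$
and all other coordinates zero.

Finally, let $K_1(t)=e^{-|t|}/2$ and $K_2(t)=\sin(Qt)/(\pi t)$. Their Fourier transforms are $(1+\xi^2)^{-1}$ and $\mathbf 1\{|\xi|\le Q\}$.

> **Algorithm 1** Orientation of a mixed pair
>
> **Require:** three independent blocks of $n$ observations; $Q=\lfloor C_1\delta^{-1/s}\rfloor$; threshold $C_0$. Averages over blocks 2 and 3 are written $\mathbb E_2$ and $\mathbb E_3$.
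>
> **Phase I: Fitting.** On block 1, let $w$ be the vector of category frequencies. Let $b_k$ be the mean of $x$ in category $k$ minus its mean in category $0$. Let $(\alpha_k,\beta_k)$ maximize, over $[-L,L]^2$, the logistic likelihood of the observations with $y\in\{0,k\}$. Return $x\to y$ if some frequency or $b_1$ is below $1/(2B)$, if some $|b_k|>2B$, or if $\eta=0$.
>
> **Phase II: Learning test functions.** Compute
> $$\psi_j(t)=\mathbb E_2[\rho(x,y)K_j(t-x)]\quad(j=1,2),$$
> $$\tilde z_q=\mathbb E_2\Big[\mathbf 1\{y=0\}\frac{\chi(x)W_q(x)}{G(x)}\Big],\qquad \psi_3=\operatorname{Re}\sum_{q=1}^Q\overline{\tilde z_q}\,\Psi_q .$$
>
> **Phase III: Testing.** Return $y\to x$ if $|\mathbb E_3[\rho(x,y)\cdot\psi_j(x)]|>C_0\|\psi_j\|/\sqrt n$ for some $j\le3$. Otherwise return $x\to y$.

Estimates that pass Phase I lie in a fixed compact set. Hence $\chi$ and $\zeta_k$ are supported in a fixed interval. On any fixed bounded interval $I$, the functions $\chi,\zeta_k,G,1/G,M_k$ and their first $s$ derivatives are bounded by $C$. Parseval's identity over one period gives, for $F$ supported in $I$,
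$$\sum_{q\in\mathbb Z}\Big|\int FW_q\Big|^2\le C\|F\|^2,\qquad \Big\|\sum_qc_qW_q\Big\|_{L^2(I)}^2\le C\sum_q|c_q|^2 .\tag{5}$$

The first lemma is a quantitative form of Proposition 3. For $f\in\mathcal F$, define
$$r_k^\circ(x)=(1-\Lambda_k(x))w_kf(x-b_k)-\Lambda_k(x)w_0f(x),\qquad v=\frac fG,\qquad z_q=\int\chi vW_q .$$
Put $\varepsilon_k=\beta_k-\lambda b_k$ and $\kappa_k=a_k+\lambda b_k^2/2+\mu b_k$. Direct substitution gives
$$u_k(x):=M_k(x)r_k^\circ(x)=v(x-b_k)-e^{\kappa_k+\varepsilon_kx}v(x),\qquad \kappa_1=\varepsilon_1=0.\tag{6}$$

**Lemma 8.** *For every $f\in\mathcal F$ and all estimates that pass Phase I, the following hold.*

*(a) For every $q\in\mathbb Z$ and every $k$,*
$$(W_q(b_k)-1)z_q=\int\big(\chi u_k-W_q(b_k)\zeta_ku_1\big)W_q+\int\chi\,(e^{\kappa_k+\varepsilon_kx}-1)\,vW_q .$$

*(b) $|\kappa_k|+|\varepsilon_k|\le C\|r^\circ\|_{-1}$.*

*(c) $\nu(f)\le C\|r^\circ\|+C\big(\sum_{q\ge1}|z_q|^2\big)^{1/2}$.*

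**Proof** (a) Change variables, apply (4), and use that $W_q$ has period $b_1$:
$$\int\chi(x)v(x-b_k)W_q(x)\,dx=W_q(b_k)\int\chi(x+b_k)v(x)W_q(x)\,dx=W_q(b_k)\Big(z_q+\int\zeta_ku_1W_q\Big).$$
Substituting (6) on the left gives the claim.

(b) Expanding the right side by (6) verifies the identity
$$e^{\kappa_k+\varepsilon_kx}(1-e^{-\varepsilon_kb_1})v(x)=u_k(x-b_1)-u_k(x)-u_1(x-b_k)+e^{\kappa_k+\varepsilon_k(x-b_1)}u_1(x).$$
Integrate it against $\chi$. Each term on the right becomes the integral of a coordinate of $r^\circ$ against a function of $H^1$ norm at most $C$. On the left, $\kappa_k$ and $\varepsilon_k$ are bounded. Moreover $z_0=\int\chi v\ge c$, because $f$ has mass at least $1/2$ on $[-R,R]$. Hence $|\varepsilon_k|\le C\|r^\circ\|_{-1}$.

Part (a) with $q=0$ now gives $|e^{\kappa_k}-1|z_0\le C\|r^\circ\|_{-1}+C|\varepsilon_k|$, which bounds $\kappa_k$.

(c) We first show that there is $c_0>0$ such that $\|r^\circ\|\le c_0$ implies $\lambda\ge c_0$. Otherwise there is a sequence of densities and estimates with $\|r^\circ\|\to0$ and $\limsup\lambda\le0$. Densities in $\mathcal F$ are uniformly bounded, equicontinuous and tight. Along a subsequence, they converge locally uniformly to a density, and the estimates converge. The limit solves $f(x-b_1)=e^{a_1+\beta_1x}f(x)$ with $\lambda\le0$. The proof of Proposition 3 shows that this is impossible.

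If $\|r^\circ\|>c_0$, the claim follows from $\nu(f)\le\|f\|\le L$. So assume $\lambda\ge c_0$. Let
$$V(x)=\sum_{j\in\mathbb Z}(\chi v)(x+jb_1),\qquad D=f-GV\in L^2 .$$
The function $V$ has period $b_1$ and Fourier coefficients $z_q/b_1$. Since $\sum_jG(x+jb_1)^2\le C$ and $z_{-q}=\overline{z_q}$,
$$\|GV-(z_0/b_1)G\|^2\le C\sum_{q\ge1}|z_q|^2 .$$
The function $(z_0/b_1)G$ is a bell curve, so it remains to prove $\|D\|\le C\|r^\circ\|$.

Write $E(x)=e^{a_1+\beta_1x}$. Since $\beta_1=\lambda b_1\ge c$, there is a constant $X$ such that $E\ge2$ on $[X,\infty)$ and $E\le1/2$ on $(-\infty,-X]$. On $I=[-X-b_1,X]$, use
$$v(x)-V(x)=\sum_j\chi(x+jb_1)\big(v(x)-v(x+jb_1)\big).$$
Only indices $|j|\le C$ contribute, and each difference telescopes into translates of $\pm u_1$. Thus $\|D\|_{L^2(I)}\le C\|r^\circ\|$.

For the tails, note that $(GV)(x-b_1)=E(x)(GV)(x)$. Therefore
$$|D(x-b_1)-E(x)D(x)|=\frac{|r_1^\circ(x)|}{w_1(1-\Lambda_1(x))}\le C(1+E(x))|r_1^\circ(x)|.$$
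It follows that
$$|D(x)|\le\tfrac12|D(x-b_1)|+C|r_1^\circ(x)|\quad(x\ge X),$$
$$|D(x-b_1)|\le\tfrac12|D(x)|+C|r_1^\circ(x)|\quad(x\le-X).$$
Take $L^2$ norms over the two half-lines and absorb the tail terms with factor $1/2$. This gives $\|D\|_{L^2(\mathbb R\setminus I)}\le C\|D\|_{L^2(I)}+C\|r^\circ\|$, as required. ∎

The second lemma controls the noise accumulated over all frequencies. Its proof counts lattice points in the manner used for Bohr sets (see Tao and Vu, 2006, Chapters 3 and 4).

**Lemma 9.** *If $Q\ge1$ is an integer and $\eta=\eta(Q)>0$, then $\sum_{q=1}^Q\eta_q^{-2}\le C(\eta^{-3}+Q)$.*

**Proof** Let $d=T-2\ge1$ and $\theta=(b_k/b_1)_{k\ge2}$. Consider the lattice $\Gamma=\{(q,q\theta-m):q\in\mathbb Z,\ m\in\mathbb Z^d\}$. For $\eta\le t\le1/2$, let $A_t=\Gamma\cap([1,Q]\times[-t,t]^d)$, and let $l$ be the dimension of its linear span. We claim that
$$|A_t|\le Ct^3(\eta^{-3}+Q).\tag{7}$$

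Suppose $l\le3$. Project $A_t$ to the last $d$ coordinates. Distinct points have images at distance at least $\eta$ in the maximum norm. The images lie in a ball of radius $t$ in a subspace of dimension at most three. Comparing volumes gives $|A_t|\le(1+2t/\eta)^3\le27(t/\eta)^3$.

Suppose $l\ge4$. Choose $v_1,\dots,v_l\in A_t$ spanning the largest volume. By Cramer's rule, every point of $A_t$ has coefficients in $[-1,1]$ in this basis. Let $q_i$ be the first coordinate of $v_i$, and order the basis so that $q_1$ is largest. Put $J=\lfloor1/(12lt)\rfloor$.

For each $(n_2,\dots,n_l)\in\{0,\dots,J\}^{l-1}$, set
$$n_1=-\Big\lfloor\sum_{i\ge2}n_iq_i/q_1\Big\rfloor,\qquad u=\sum_{i=1}^ln_iv_i .$$
The first coordinate of $u$ lies in $[0,Q)$. The others are at most $2lJt\le1/6$ in absolute value. The translates $A_t+3u$ are pairwise disjoint, since two different vectors $3u$ differ by at least $3$ in some coefficient. All these translates lie in $[1,4Q]\times[-1,1]^d$, which contains at most $4\cdot3^dQ$ points of $\Gamma$. Hence $|A_t|(J+1)^3\le CQ$, and $|A_t|\le CQt^3$. This proves (7).

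The indices with $t/2<\eta_q\le t$ contribute at most $4t^{-2}|A_t|\le Ct(\eta^{-3}+Q)$ to the sum. Summing over $t=2^{-j}$, $j\ge1$, completes the proof. ∎

**Proof of Theorem 7** We choose $C_0$ first, then $C_1$, and then $C_2$. The constants $c,C$ never depend on $C_1$ or $C_2$. Note that $n\ge C_2$.

Let $p_0,\dots,p_{T-1}$ be the true joint densities, and define
$$r_k=(1-\Lambda_k)p_k-\Lambda_kp_0 .$$
The density of $x$ is at most $L$ under either model. Given the first two blocks, $\mathbb E_3[\rho\cdot\psi_j]$ therefore has mean $\langle r,\psi_j\rangle$ and variance at most $TL\|\psi_j\|^2/n$. For large $C_0$, with probability at least $0.95$,
$$\big|\mathbb E_3[\rho\cdot\psi_j]-\langle r,\psi_j\rangle\big|\le\frac{C_0\|\psi_j\|}{2\sqrt n}\qquad(j=1,2,3).\tag{8}$$
We treat $\mathcal C$ in step i) and $\mathcal D$ in steps ii)–v).

**i) The direction is $x\to y$.** Fix $k$, and consider the logistic log-likelihood divided by $n$. Its gradient at the true parameter has mean zero and second moment at most $C/n$. Throughout $[-L,L]^2$, its negative Hessian dominates $c$ times the sample average of
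$$\mathbf 1\{y\in\{0,k\},\,|x|\le R\}\,(1,x)^\top(1,x).$$
The event in the indicator has probability at least $c$, and $g\le L$. The expectation of this matrix therefore has smallest eigenvalue at least $c$. Its entries are bounded, so the sample average has the same property, with a smaller $c$, with probability at least $1-C/n$.

By strong concavity, the estimation error is then at most $C$ times the norm of the gradient. With probability at least $0.95$, all the estimates $(\alpha_k,\beta_k)$ are thus within $C/\sqrt n$ of the truth. Now
$$r_k=(p_0+p_k)(\Lambda_k^*-\Lambda_k),\qquad |\Lambda_k^*(x)-\Lambda_k(x)|\le C(1+|x|)/\sqrt n .$$
Since $p_0+p_k\le g\le L$ and $\int x^2g\le L$, we obtain $\|r\|\le C/\sqrt n$. Taking $C_0\ge2C$ and using (8), the algorithm returns $x\to y$ with probability at least $0.9$.

**ii) The direction is $y\to x$: Phase I.** With probability at least $0.95$, we have $|b-b^*|+|w-w^*|\le C/\sqrt n$. Condition on such a first block, and write $\eta^*$ for the true value of $\eta(Q)$. Because $s\ge1$, we have $Q\le C_1/\delta$. For $q\le Q$, it follows that
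$$|\eta_q-\eta_q^*|\le CQ/\sqrt n\le CC_1C_2^{-1/2}\eta^*\le\eta^*/2$$
when $C_2$ is large. The estimates pass Phase I, and
$$n\ge\tfrac14C_2\,\delta^{-2}(\eta^{-2}+\sqrt Q).\tag{9}$$
Here $p_k=w_k^*f(\cdot-b_k^*)$ and $p_0=w_0^*f$. Since $\|f\|_{H^s}\le L$ and $\Lambda_k$ has bounded derivatives,
$$\|r-r^\circ\|\le C/\sqrt n,\qquad \|r\|_{H^s}\le C.\tag{10}$$

**iii) A criterion for power.** Suppose that a test function $\psi$ from block 2 satisfies, for some $Z>0$ and $U\ge1$,
$$\mathbb E\langle r,\psi\rangle\ge cZ^2,\qquad \operatorname{Var}\langle r,\psi\rangle\le\frac{CZ^2}n,\qquad \mathbb E\|\psi\|^2\le C\Big(UZ^2+\frac{U^2}n\Big).\tag{11}$$
Suppose also that $nZ^2\ge C_3U$ for a large constant $C_3$. By the inequalities of Chebyshev and Markov, with probability at least $0.95$ we have $\langle r,\psi\rangle\ge cZ^2/2$ and $\|\psi\|^2\le CUZ^2$. For large $C_3$, this gives $\langle r,\psi\rangle>2C_0\|\psi\|/\sqrt n$. Together with (8) and step ii), the algorithm is then correct with probability at least $0.85$.

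It remains to show that this criterion applies to one of $\psi_1,\psi_2,\psi_3$. The constant $C_3$ is fixed before $C_1$ and $C_2$.

**iv) The first two test functions.** For $j=1,2$, put $Z_j^2=\langle r,K_j*r\rangle$. The Fourier transform of $K_j$ takes values in $[0,1]$, so $\|K_j*r\|\le Z_j$. We have
$$\mathbb E\psi_j=K_j*r,\qquad \langle r,\psi_j\rangle=\mathbb E_2[\rho\cdot(K_j*r)(x)],\qquad \mathbb E\|\psi_j\|^2\le Z_j^2+\frac{T\|K_j\|^2}n .$$
Since $\|K_1\|^2=1/4$ and $\|K_2\|^2=Q/\pi$, the bounds (11) hold with $(Z,U)=(Z_1,1)$ and with $(Z,U)=(Z_2,\sqrt Q)$.

We are done unless $Z_1^2<C_3/n$ and $Z_2^2<C_3\sqrt Q/n$, so assume both. We have $Z_1=\|r\|_{-1}$ and, by (10), $\|r\|^2\le Z_2^2+CQ^{-2s}$. From (9) and (10),
$$\|r^\circ\|_{-1}\le C/\sqrt n,\qquad \|r^\circ\|\le C\delta\,(C_2^{-1/2}+C_1^{-1}).\tag{12}$$

**v) The third test function.** Applying (5) to $(\chi v)^{(s)}$ gives $\sum_{q>Q}|z_q|^2\le CQ^{-2s}\le C\delta^2/C_1^2$. Since $\nu(f)\ge\delta$, Lemma 8(c) and (12) show that, for large $C_1$ and $C_2$,
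$$Z^2:=\sum_{q=1}^Q|z_q|^2\ge c\delta^2.\tag{13}$$

Put $t_q=\langle r,\Psi_q\rangle$. By Lemma 8(a) with $k=k(q)$,
$$t_q-z_q=\langle r-r^\circ,\Psi_q\rangle-\gamma_q^{-1}\int\chi\,(e^{\kappa_k+\varepsilon_kx}-1)\,vW_q .$$
Group the indices $q$ by the value of $k(q)$ and apply (5). Together with (10), (12) and Lemma 8(b), this yields
$$\sum_{q=1}^Q|t_q-z_q|^2\le\frac C{n\eta^2}\le\frac{C\delta^2}{C_2}\le\frac{Z^2}4 .$$

We now verify (11) for $\psi_3$. Since $\mathbb E\tilde z_q=w_0^*z_q$,
$$\mathbb E\langle r,\psi_3\rangle=w_0^*\operatorname{Re}\sum_q\overline{z_q}\,t_q\ge\frac{Z^2}{2B}.$$
Next, $\langle r,\psi_3\rangle$ is the average of $n$ independent copies of
$$\mathbf 1\{y=0\}\frac{\chi(x)}{G(x)}\operatorname{Re}\sum_qt_q\overline{W_q(x)} .$$
By (5) and $f\le L$, the variance of this average is at most $C\sum_q|t_q|^2/n\le CZ^2/n$.

Finally, (5) gives $\|\psi_3\|^2\le C\sum_q\eta_q^{-2}|\tilde z_q|^2$, and $\mathbb E|\tilde z_q|^2\le|z_q|^2+C/n$. By Lemma 9,
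$$\mathbb E\|\psi_3\|^2\le C\Big(\eta^{-2}Z^2+\frac{\eta^{-3}+Q}n\Big).$$
Thus (11) holds with $U=\eta^{-2}+\sqrt Q$. By (9) and (13), $nZ^2\ge cC_2U\ge C_3U$ for large $C_2$, so step iii) applies. ∎

## 5. Rates and Examples

Theorems 5 and 7 give, for all sufficiently small $\delta$ and uniformly over the pairs $(b,w)$ allowed by A3,
$$c\,N(\delta,c\delta^{-1/s})\le n^*(\delta)\le C\,N(\delta,C\delta^{-1/s}).\tag{14}$$
We now evaluate these bounds. For $T\ge3$, let $d=T-2$ and $\theta=(b_k/b_1)_{k\ge2}\in\mathbb R^d$, and put
$$\omega_T=2+\frac1s\max\Big\{\frac2{T-2},\frac12\Big\}.$$
The vector $\theta$ is called badly approximable if $\inf_qq^{1/d}\eta_q>0$. Such vectors exist in every dimension (Schmidt, 1980).

**Corollary 10.** *Under A1–A3, the following hold as $\delta\to0$.*

*(a) If all ratios $b_k/b_1$ are rational, and in particular if $T=2$, then $n^*(\delta)=\infty$ for all small $\delta$. Otherwise $n^*(\delta)$ is finite.*

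*(b) If $T\ge3$, then $n^*(\delta)\ge c\delta^{-\omega_T}$ for every effect vector. This order is attained when $\theta$ is badly approximable, with an upper constant that depends on $\theta$.*

*(c) If $T\ge3$, then $n^*(\delta)=\delta^{-\omega_T+o(1)}$ for Lebesgue almost every $\theta$.*

*(d) If $T\ge3$, then for every function $F:(0,1)\to(0,\infty)$ there are effects such that $F(\delta)<n^*(\delta)<\infty$ along a sequence $\delta\to0$.*

**Proof** All parts use (14).

(a) We have $\eta_q=0$ for some $q$ exactly when all ratios are rational.

(b) Dirichlet's approximation theorem gives $\eta(Q)\le1/\lfloor Q^{1/d}\rfloor\le2Q^{-1/d}$. For a badly approximable vector, the reverse inequality holds up to a constant.

(c) Fix $\epsilon>0$. In a unit cube, the set of $\theta$ with $\eta_q\le q^{-(1+\epsilon)/d}$ has measure at most $2^dq^{-1-\epsilon}$. By the Borel–Cantelli lemma, almost every $\theta$ satisfies $\eta(Q)\ge c(\theta,\epsilon)Q^{-(1+\epsilon)/d}$ for all $Q$. Let $\epsilon\to0$ along a sequence and combine with (b).

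(d) Fix $b_1=1$ and $w$, and let $\theta\in(0,1)^d$. For each large $j$, consider the set of $\theta$ for which the lower bound in (14) exceeds $F(\delta)$ at some $\delta<1/j$. This set is open, because $\eta(Q)$ is continuous in $\theta$. It is dense, because it contains every rational vector. By Baire's theorem, the intersection over $j$ contains a vector outside $\mathbb Q^d$. For that vector, $n^*(\delta)$ is finite by (a). ∎

For almost all effects, the exponents of $1/\delta$ are as follows.

| Categories $T$ | 2 | 3 | 4 | 5 | 6 or more |
|---|---|---|---|---|---|
| Exponent | $\infty$ | $2+\frac2s$ | $2+\frac1s$ | $2+\frac2{3s}$ | $2+\frac1{2s}$ |

The last entry is the exponent for testing whether a directly observed sample has a given smooth density (Ingster, 1987). From six categories on, orientation is typically no harder, in exponent, than that test.

For example, the effects $(0,1,2)$ admit no finite sample size for small $\delta$. The effects $(0,1,\sqrt2)$ need $\Theta(\delta^{-2-2/s})$ samples, since $\sqrt2$ is badly approximable. Keeping only two of these three categories leaves a binary problem, whose sample complexity is again infinite. The uniform guarantee thus comes from using the categories jointly.

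The same rate $\Theta(\delta^{-2-2/s})$ holds for the two three-variable LiM graphs of Corollary 6(b) when $b_2/b_1=\sqrt2$. Theorem 7 applies there because the two families are contained in $\mathcal D$ and $\mathcal C$.

## 6. Conclusions

For bounded parameters and smooth error densities, we determined the sample complexity of distinguishing a location shift from a multinomial logit mechanism, up to constant factors in the sample size and in $\delta$. The tail condition of the LiM does not lower this complexity. For a binary variable it gives identifiability without any uniform sample size. With three or more categories, non-Gaussianity alone suffices exactly when the effects are incommensurable, and their rational approximations set the cost.

Three questions remain. First, our upper bound concerns a single pair of variables, and we have no matching bound for learning a general DAG. Second, the bounds in A3 are fixed, so the dependence on a vanishing edge strength is not determined. Third, some constants come from compactness arguments, and we have not run experiments. A practical version of Algorithm 1 would need a calibrated threshold.

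## References

R. R. Bahadur and L. J. Savage. The nonexistence of certain statistical procedures in nonparametric problems. *Annals of Mathematical Statistics*, 27(4):1115–1122, 1956.

B. Efron. The efficiency of logistic regression compared to normal discriminant analysis. *Journal of the American Statistical Association*, 70(352):892–898, 1975.

Yu. I. Ingster. Minimax testing of nonparametric hypotheses on a distribution density in the $L_p$ metrics. *Theory of Probability and Its Applications*, 31(2):333–337, 1987.

Yu. I. Ingster, T. Sapatinas, and I. A. Suslina. Minimax signal detection in ill-posed inverse problems. *Annals of Statistics*, 40(3):1524–1549, 2012.

J. Janková, R. D. Shah, P. Bühlmann, and R. J. Samworth. Goodness-of-fit testing in high dimensional generalized linear models. *Journal of the Royal Statistical Society, Series B*, 82(3):773–795, 2020.

I. M. Johnstone and M. Raimondo. Periodic boxcar deconvolution and Diophantine approximation. *Annals of Statistics*, 32(5):1781–1804, 2004.

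B. Laurent, J.-M. Loubes, and C. Marteau. Non asymptotic minimax rates of testing in signal detection with heterogeneous variances. *Electronic Journal of Statistics*, 6:91–122, 2012.

T. N. Maeda, S. Shimizu, and H. Matsui. Density ratio-based causal discovery from bivariate continuous-discrete data. In *Conference on Uncertainty in Artificial Intelligence*, 2026. arXiv:2505.08371.

G. Marsaglia and A. Tubilla. A note on the "lack of memory" property of the exponential distribution. *Annals of Probability*, 3(2):353–354, 1975.

S. Mishra and U. Mitra. On the identifiability of mixed ordinal and exponential family causal DAGs under linear parametric models. arXiv:2609.17942, 2026.

J. M. Robins, R. Scheines, P. Spirtes, and L. Wasserman. Uniform consistency in causal inference. *Biometrika*, 90(3):491–515, 2003.

W. M. Schmidt. *Diophantine Approximation*. Lecture Notes in Mathematics 785. Springer, 1980.

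S. Shimizu, P. O. Hoyer, A. Hyvärinen, and A. Kerminen. A linear non-Gaussian acyclic model for causal discovery. *Journal of Machine Learning Research*, 7:2003–2030, 2006.

T. Tao and V. H. Vu. *Additive Combinatorics*. Cambridge University Press, 2006.

W. Wei, F. Lu, and C. Liu. Mixed causal structure discovery with application to prescriptive pricing. In *International Joint Conference on Artificial Intelligence*, pages 5126–5134, 2018.

R. Yao, T. Verdonck, and J. Raymaekers. Causal discovery in mixed additive noise models. In *International Conference on Artificial Intelligence and Statistics*, PMLR 258, 2025.

Y. Zeng, S. Shimizu, H. Matsui, and F. Sun. Causal discovery for linear mixed data. In *Conference on Causal Learning and Reasoning*, PMLR 177, 2022.
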